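\documentclass[10pt,english]{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{babel}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{On the Existence of Flat Outputs for an Underactuated Semilinear
Euler-Bernoulli Beam}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a clamped Euler-Bernoulli beam that is actuated only by the bending
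moment at its free end and is subject to a real-analytic force $f(z,w)$ of at
least second order in the deflection $w$. We work near the undeformed
equilibrium and allow parametrizations and outputs to be analytic functions of
infinitely many time derivatives, in any Gevrey class of order $\gamma>1$. We
prove that the beam has a flat output, in the sense of a parametrizing function
that can be recovered from the system variables, if and only if $f=0$.
Nevertheless, for every such $f$ and every $1<\gamma<2$, it has a differential
parametrization by one free function that converges for small functions of
Gevrey order $\gamma$. The main tool is the theorem that a scalar differential
operator of infinite order, with analytic coefficients and a symbol of
exponential order less than one, has a one-sided inverse of the same kind only
if it is a multiplication operator. It also follows that an analytic
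single-input lumped-parameter system with controllable linearization is flat in
this wider sense only if it is static feedback linearizable.
\end{abstract}

\section{Introduction}

A flat output of a control system has two properties
\cite{FliessEtAl}: the system variables are functions of the output and its
derivatives, and the output is a function of the system variables and their
derivatives. For the heat equation and for beams, infinitely many derivatives
are needed, and the resulting series converge in suitable Gevrey classes (e.g.
\cite{LarocheEtAl}, \cite{Rudolph}). If all boundary conditions at one end are
inputs, the parametrization comes from a Cauchy problem in the spatial variable.
This construction survives analytic nonlinearities, see \cite{LynchRudolph} for
parabolic equations and \cite{LaurentEtAl} for a class that includes the fully
actuated semilinear beam.

For a beam with a single input, the Cauchy data are tied by a differential
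equation of infinite order. In the linear time-invariant case this constraint
can be resolved by operational calculus \cite{Rudolph}, by the recursions of
Kolar, Gehring and Sch\"oberl \cite{KolarEtAl}, or, for non-uniform beams, by
commuting two operators with constant coefficients \cite{ChatterjeeEtAl}. Our
starting point is \cite{KolarEtAl}. That paper describes the formal
parametrizations of the moment-actuated linear beam in the time domain, and
points out that no physical interpretation of its flat output is known. This
suggests the question whether the flatness of the underactuated beam persists
under nonlinear perturbations, as it does in the fully actuated case. We are not
aware of an earlier answer, for either of the two properties above. The
classical obstructions to flatness, such as the single-input theorem of
\cite{CharletEtAl}, compare highest derivatives and do not apply. In fact,
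Ollivier \cite[Section~7]{Ollivier} records a folklore conjecture that all
controllable systems become flat once infinitely many derivatives are admitted.

In this paper we answer the question for real-analytic forces $f(z,w)$ of at
least second order in $w$, near the undeformed equilibrium, and for
parametrizations and outputs that are analytic functions of Gevrey jets. The two
properties turn out to behave differently. A convergent differential
parametrization always exists, so motion planning with one free function remains
possible for small amplitudes. But unless $f=0$, there is no parametrization
whose free function can be recovered from the motion of the beam. The
obstruction is connected with the observation of \cite{KolarEtAl}: the flat
output of the linear beam is a weighted mean of the deflection, and the weight
does not vanish at the actuated end. To replace the comparison of highest
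derivatives, we determine the invertible differential operators of infinite
order in the relevant class. This also extends the theorem of
\cite{CharletEtAl} to analytic functions of Gevrey jets.

\paragraph*{Notation}

We write $C,c$ for positive constants that may change from line to line, and
$a\asymp b$ for $ca\le b\le Ca$. All function spaces are complexified. The jet
of a smooth function $a$ at time $t$ is $j_ta=(a^{(k)}(t))_{k\ge0}$.

\section{Differential Parametrizations of the Semilinear Beam}

We consider the normalized beam
\begin{subequations}\label{eq:beam}
\begin{gather}
\partial_t^2w=-\partial_z^4w+f(z,w)\,,\quad 0\le z\le1\,,\\
w(0,t)=\partial_zw(0,t)=0\,,\qquad \partial_z^2w(1,t)=u(t)\,,\qquad
\partial_z^3w(1,t)=0\,.
\end{gather}
\end{subequations}
Throughout, we assume that
\begin{equation}\label{eq:f}
f\text{ is real-analytic near }[0,1]\times\{0\}\,,\qquad
f(z,0)=\partial_wf(z,0)=0\,.
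\end{equation}
An example is the cubic foundation $f=-w^3$. Let
\begin{align*}
X&=\{(w,v)\in H^2\times L^2:\ w(0)=w'(0)=0\}\,,\qquad
\|(w,v)\|^2=\|w''\|_{L^2}^2+\|v\|_{L^2}^2\,,\\
D&=\{(w,v)\in X\cap(H^4\times H^2):\ v(0)=v'(0)=w'''(1)=0\}\,.
\end{align*}
The operator $A(w,v)=(v,-w'''')$ with domain $D$ is closed, and $D$ carries the
graph norm. The map $N(w,v)=(0,f(\cdot,w))$ is holomorphic near $0\in X$. The
system \eqref{eq:beam} reads
\begin{equation}\label{eq:system}
\dot x=Ax+N(x)\,,\qquad x(t)\in D\,,
\end{equation}
and the input $u=w''(1)$ is a bounded functional of $x\in D$.

Let $\gamma>1$ and $R>0$. For a smooth function $a$ on a compact interval with
values in a Banach space $Z$, we set
\[
\|a\|_R=\sum_{k=0}^\infty\frac{R^k}{k!^\gamma}\sup_t\|a^{(k)}(t)\|\,.
\]
The same formula without the supremum defines a Banach space $J_R(Z)$ of jets,
i.e. of formal Taylor series. By the Leibniz rule, these norms are
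submultiplicative for bounded bilinear products. Hence, by Taylor expansion, a
map that is holomorphic near $0\in Z$ acts holomorphically on small balls for
$\|\cdot\|_R$, with bounds independent of $R$. The $J_R(Z)$-valued function
$t\mapsto j_ta$ has $\|\cdot\|_R$-norm at most $\|a\|_{2^\gamma R}$.

A \emph{differential function of Gevrey order $\gamma$} from $Z$ to $Z'$ is a
holomorphic map $\Phi$ from a ball about $0$ in some $J_R(Z)$ to $Z'$, which is
real on real data and satisfies $\Phi(0)=0$. We write $\Phi[a](t)=\Phi(j_ta)$.
For $Z=\C$, the space $J_R$ is a weighted $\ell^1$ space. On a smaller ball,
$\Phi$ is then an absolutely convergent series
\[
\Phi[y]=\sum_{n\ge1}\ \sum_{k_1,\dots,k_n\ge0}
\alpha_{k_1\dots k_n}\,y^{(k_1)}\cdots y^{(k_n)}\,,
\]
whose part with $n=1$ is the ansatz of \cite{KolarEtAl}.

\begin{defn}\label{def:flat}
A \emph{convergent differential parametrization} of \eqref{eq:system} is a
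differential function $\Phi$ from $\C$ to $D$ with nonzero linear part such
that, for some $R_1>0$, the function $\Phi[y]$ solves \eqref{eq:system} whenever
$\|y\|_{R_1}$ is small enough. We call $y$ a \emph{flat output} if there is also
a differential function $\Psi$ from $D$ to $\C$ with $\Psi[\Phi[y]]=y$ for these
$y$.
\end{defn}

Thus $\Psi$ may depend on the whole deflection profile, on the input, and on all
their time derivatives. In \cite{KolarEtAl}, the word flat refers to convergence
alone. We reserve it for the case where $\Psi$ exists, as in \cite{FliessEtAl}.
We do not ask that every solution be of the form $\Phi[y]$, which only makes the
nonexistence statement below stronger. Our two results on the beam are the
following.

\begin{thm}\label{thm:rigid}
Under assumption \eqref{eq:f}, the beam \eqref{eq:beam} has a flat output in the
sense of Definition~\ref{def:flat}, for some Gevrey order $\gamma>1$, if and
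only if $f=0$.
\end{thm}

\begin{thm}\label{thm:param}
Under assumption \eqref{eq:f}, the beam \eqref{eq:beam} has a convergent
differential parametrization of every Gevrey order $1<\gamma<2$. Its linear part
is the parametrization $P(\partial_t)$ of the linear beam recalled in
\eqref{eq:p} below, and the constant functions $y$ yield all sufficiently small
equilibria. No convergent differential parametrization of Gevrey order
$\gamma>2$ exists.
\end{thm}

Given $T>0$, we can choose $y$ constant for $t\le0$ and for $t\ge T$. Thus
Theorem~\ref{thm:param} gives an exact feedforward control between any two
sufficiently small equilibria.

\section{The Linear Beam and Its Time-Varying Perturbations}

\subsection{The Time-Invariant Case}

For $s\in\C$ and $\lambda^4=-s^2$, let
\begin{equation}\label{eq:p}
p(z,s)=\frac{(\cosh\lambda+\cos\lambda)(\cosh\lambda z-\cos\lambda z)
-(\sinh\lambda-\sin\lambda)(\sinh\lambda z-\sin\lambda z)}{\lambda^2}
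\end{equation}
and $P(s)=(p(\cdot,s),sp(\cdot,s))\in D$. The function $p$ is entire and even in
$s$, with $p(z,0)=2z^2$, and $x=P(\partial_t)y$ is the parametrization of
\cite{Rudolph}, \cite{KolarEtAl}. The factors $\cosh\lambda+\cos\lambda$ and
$\sinh\lambda-\sin\lambda$ have no common zero: otherwise
$1=\cos^2\lambda-\sin^2\lambda$, hence $\sin\lambda=\sinh\lambda=0$ and
$\lambda=0$, where the first factor equals $2$. Consequently, $P(s)\ne0$ spans
the kernel of $s-A$ for every $s$. Multiplying out gives
\begin{equation}\label{eq:pexp}
\begin{split}
\lambda^2p={}&\cosh\lambda(1-z)-\cos\lambda(1-z)
-\cosh\lambda\cos\lambda z+\sinh\lambda\sin\lambda z\\
&+\cos\lambda\cosh\lambda z+\sin\lambda\sinh\lambda z\,.
\end{split}
\end{equation}
We choose the root $\lambda=a+ib$ with $|b|\le a$ and put
\[
H(s)=a+|b|=\sqrt{|s|+|\Re s|}\,,\qquad \nu(s)=e^{H(s)}(1+|b|)^{-1/2}\,.
\]
The numbers $a$ and $|b|$ are the larger and the smaller of $|\Re\sqrt{is}|$ and
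$|\Im\sqrt{is}|$. They are H\"older continuous with exponent $1/2$, and hence
\begin{equation}\label{eq:holder}
\nu(s+\sigma)\le e^{C\sqrt{|\sigma|}}\,\nu(s)\,.
\end{equation}

\begin{lem}\label{lem:P}
We have $|sp|+|\partial_z^2p|\le C(e^{a+|b|z}+e^{|b|+az})$ and
$\|P(s)\|\asymp\nu(s)$.
\end{lem}

\begin{proof}
The upper bounds follow from \eqref{eq:pexp}. For the lower bound we may assume
that $|s|$ is large and, by conjugation, that $b\ge0$. By \eqref{eq:p},
\[
\partial_z^2p-\lambda^2p=c_+e^{i\lambda z}+c_-e^{-i\lambda z}\,,\qquad
c_-=\cosh\lambda-i\sinh\lambda+e^{i\lambda}=\tfrac{1-i}2e^\lambda+O(1)\,.
\]
The inner product of $e^{i\lambda z}$ and $e^{-i\lambda z}$ in $L^2(0,1)$ is
$O(1/a)$, and the product of their norms is at least $1$. So the norm of the sum
is at least $c|c_-|\,\|e^{-i\lambda z}\|_{L^2}\asymp\nu(s)$.
\end{proof}

Let $A_0$ be the restriction of $A$ to $w''(1)=0$. We use the classical spectral
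data of the cantilever. The operator $A_0$ is skew-adjoint with compact
resolvent. Its eigenvalues $s_{\pm n}=\pm i\lambda_n^2$, $n\ge1$, are simple,
with eigenvectors $P(s_{\pm n})$. Here $\lambda_n\in((n-1)\pi,n\pi)$ are the
positive zeros of $1+\cosh\lambda\cos\lambda$. They are simple, and
\[
\lambda_1=1.875\ldots\,,\qquad\lambda_2=4.694\ldots\,,\qquad
\lambda_n=(n-\tfrac12)\pi+o(1)\,.
\]
The real functions $p_n=p(\cdot,s_n)$, $n\ge1$, are orthogonal in $L^2$, and
$\|P(s_n)\|^2=2\lambda_n^4\|p_n\|_{L^2}^2$. We define
\begin{equation}\label{eq:h}
h=\sum_{n\ge1}h_n\,,\qquad h_n=p_n/\|p_n\|_{L^2}^2\,.
\end{equation}
Lemma~\ref{lem:P} gives $|h_n|\le C\lambda_n^2e^{-\lambda_n}$, so the series
converges uniformly. Such modal expansions are familiar from the Riesz spectral
approach to flatness \cite{Meurer}.

\begin{lem}\label{lem:h}
For $f=0$, the weighted mean $y=\int_0^1h\,w\dd z$ is a flat output with the
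parametrization $x=P(\partial_t)y$. Moreover, $h(1)>0$.
\end{lem}

\begin{proof}
The entire function $\int_0^1hp(\cdot,s)\dd z-1$ vanishes at all $s_{\pm n}$,
and it is $O(e^{H(s)}/|s|)$ at infinity. On the closed curves $a=k\pi$ with
large integers $k$, we have $|1+\cosh\lambda\cos\lambda|\ge ce^{H(s)}$. The
quotient of the two functions is entire and tends to zero on these curves, so it
vanishes. Hence $\int_0^1hp(\cdot,s)\dd z=1$. Since $P$ is of exponential order
$1/2$, the series $P(\partial_t)y$ converges for $\gamma<2$, and the first claim
follows.

Integrating Rayleigh's identity
\[
4\lambda_n^4p_n^2=\big(z(\lambda_n^4p_n^2-2p_n'p_n'''+(p_n'')^2)
+3p_np_n'''-p_n'p_n''\big)'
\]
gives $\|p_n\|_{L^2}^2=p_n(1)^2/4$. Moreover,
$p_n(1)=2\lambda_n^{-2}\sinh\lambda_n\sin\lambda_n$ and
$\sin\lambda_n=(-1)^{n+1}\tanh\lambda_n$. Therefore
\[
h(1)=2\sum_{n\ge1}(-1)^{n+1}\vartheta(\lambda_n)\,,\qquad
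\vartheta(\lambda)=\frac{\lambda^2\cosh\lambda}{\sinh^2\lambda}\,.
\]
We have $\vartheta(\lambda_1)=1.15\ldots$ and $\vartheta(\lambda_2)=0.40\ldots$,
and $\vartheta'/\vartheta=2/\lambda+\tanh\lambda-2\coth\lambda<0$ for
$\lambda\ge2$. The alternating series thus has decreasing terms and a positive
sum.
\end{proof}

\subsection{A Division Lemma}

For $\beta\in\{-\frac34,0,\frac14\}$, let $\cB_\beta$ be the Banach space of
entire functions $F(s)=\sum_kF_ks^k$ with values in $X$ and finite norm
\[
\sup_{s\in\C}\frac{\|F(s)\|}{\nu(s)(1+|s|)^\beta}\,.
\]
We write $\iota:X\to\cB_\beta$ for the inclusion of the constants. Cauchy's
estimate on circles of radius $k^2$ and \eqref{eq:holder} give
\begin{equation}\label{eq:cauchy}
\|F_k\|\le\frac{C^{k+1}}{k!^2}\|F\|_{\cB_\beta}\,,\qquad
\Big\|\frac{\partial_s^kF}{k!}\Big\|_{\cB_\beta}
\le\frac{C^{k+1}}{k!^2}\|F\|_{\cB_\beta}\,.
\end{equation}
The next lemma divides by $s-A$ without leaving $\cB_\beta$. This is what will
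allow us to treat perturbations by a Neumann series.

\begin{lem}\label{lem:S}
The formula
\begin{equation}\label{eq:S}
(SF)(s)=(s-A_0)^{-1}F(s)-P(s)\sum_{n\ne0}\frac{r_n(F)}{s-s_n}\,,\qquad
r_n(F)=\frac{\langle F(s_n),P(s_n)\rangle}{\|P(s_n)\|^2}\,,
\end{equation}
defines a bounded operator on $\cB_\beta$. The function $SF$ has values in $D$
and satisfies $(s-A)SF=F$. Its Taylor coefficients obey the first bound in
\eqref{eq:cauchy} in the norm of $D$. The only solutions of $(s-A)F=0$ in
$\cB_{1/4}$ are the constant multiples of $P$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:P}, $|r_n(F)|\le C|s_n|^\beta\|F\|_{\cB_\beta}$. If $s$ has
distance at least $1$ from all $s_n$, then $\|(s-A_0)^{-1}\|\le1$ and
\[
\sum_{n\ne0}\frac{|s_n|^\beta}{|s-s_n|}\le C(1+|s|)^\beta\,.
\]
Indeed, for large $|s|$, the terms with $|s_n|\le|s|/2$ or $|s_n|\ge2|s|$
contribute $O(|s|^{-1}+|s|^{\beta-1/2})$. The remaining $O(|s|^{1/2})$
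eigenvalues are at least $c|s|^{1/2}$ apart and contribute $O(|s|^\beta)$. The
poles in \eqref{eq:S} cancel, so the maximum principle extends the bound for
$SF$ to the unit discs about the $s_n$. The relation $A\,SF=s\,SF-F$ holds away
from the $s_n$, and hence everywhere because $A$ is closed. It gives the bound
in $D$. Finally, a solution of $(s-A)F=0$ in $\cB_{1/4}$ is $P$ times an entire
function that is $O(|s|^{1/4})$, and such a function is constant.
\end{proof}

\subsection{The Time-Varying Case}

Let $1<\gamma<2$ and $\kappa=\gamma/(2-\gamma)$. Let $0<\delta\le1$, and let $R$
range over a compact subset of $(0,\infty)$. From
$(k+j)^j\le j!\,(\gamma/\delta)^je^{\delta(k+j)/\gamma}$ we get
$\|\partial_t^ja\|_{Re^{-\delta}}\le j!^\gamma(C\delta^{-\gamma})^j\|a\|_R$.
Summation over $j$ shows that
\begin{equation}\label{eq:loss}
\|a_j\|_R\le\frac{C_0^{j+1}}{j!^2}\ \text{ for all }j
\quad\Longrightarrow\quad
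\sum_j\|\partial_t^ja_j\|_{Re^{-\delta}}\le\exp(C\delta^{-\kappa})\,,
\end{equation}
where $C$ depends on $C_0$.

Let $V(t)$ be a Gevrey function with values in the bounded operators on $X$, and
let
\[
L=\partial_t-A-V(t)\,.
\]
For a Gevrey function $F(t,s)=\sum_kF_k(t)s^k$ with values in $\cB_\beta$, we
define
\[
\cJ F=\sum_{k\ge0}\partial_t^kF_k\,,\qquad
\cV(t)=\sum_{j\ge0}(-1)^jV^{(j)}(t)\frac{\partial_s^j}{j!}\,.
\]
By \eqref{eq:cauchy} and \eqref{eq:loss}, $\cV(t)$ is a bounded operator on
$\cB_\beta$, and
\begin{equation}\label{eq:JV}
\|\cV\|_{Re^{-\delta}}\le e^{C\delta^{-\kappa}}\|V\|_R\,,\qquad
\|\cJ SF\|_{Re^{-\delta}}\le e^{C\delta^{-\kappa}}\|F\|_R\,,
\end{equation}
where $\cJ SF$ is measured in $D$. Clearly $\cJ(sF)=\partial_t\cJ F$. Summing
the Leibniz formula
$V\partial_t^kF_k=\sum_j(-1)^j\binom kj\partial_t^{k-j}(V^{(j)}F_k)$ over $k$
gives $\cJ(\cV F)=V\cJ F$. The rearrangement is legitimate, since each term is
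bounded by $C^{k+1}k!^{\gamma-2}$. Thus
\begin{equation}\label{eq:LJ}
L\cJ F=\cJ\big((s-A-\cV)F\big)
\end{equation}
whenever the coefficient bounds hold in $D$. If $\cV$ is small, we set
\begin{equation}\label{eq:K}
Q(t)=S\big(I-\cV(t)S\big)^{-1}\iota\,,\qquad Ke=\cJ(Qe)\,.
\end{equation}
Then $(s-A-\cV)Q=\iota$, and hence $LK=I$. So $L$ has a right inverse that is a
differential operator of infinite order.

For analytic coefficients we need more precise information. We call an operator
$\sum_ka_k(t)\partial_t^k$ \emph{admissible} if its coefficients, scalar or
operator-valued, are holomorphic on a common disc about $t=0$ and satisfy
$\|a_k(t)\|\le C^{k+1}k!^{-\gamma'}$ for some $\gamma'>1$. Admissible operators
act on germs of holomorphic functions and are determined by their action on the
exponentials $e^{st}$. By the Leibniz rule and Cauchy's estimate, they are
closed under composition. For the same reason, they are exactly the operators
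$\sum_k\partial_t^k\circ b_k(t)$ with bounds of the same kind, and the $b_k$ are
unique.

\begin{lem}\label{lem:factor}
Let $V$ be holomorphic and sufficiently small on $|t|<1$. Define the admissible
operator
\[
\cP\eta=\cJ(P_V\eta)\,,\qquad P_V(t)=\big(I-S\cV(t)\big)^{-1}P\in\cB_0\,,
\]
on scalar functions $\eta$. Then there is a family $\omega(t)$ of bounded
functionals on $D$, holomorphic near $t=0$, such that $I-KL=\cP\circ\omega$.
\end{lem}

\begin{proof}
For $|t|<1/2$, the operator $\cV(t)$ is small on all three spaces $\cB_\beta$.
In particular, $Q(t)$ maps $X$ to $\cB_{-3/4}$. Since
$\cJ(Q\dot x)=\cJ(sQx-\dot Qx)$, we have
\[
(I-KL)x=\cJ(\Pi x)\,,\qquad
\Pi=\iota-sQ+\dot Q+Q(A+V):\ D\to\cB_{1/4}\,.
\]
From $L(I-KL)=0$, \eqref{eq:LJ} and the uniqueness of the coefficients, we get
$(s-A-\cV)\Pi=0$. Thus, for $\xi\in D$, the function
$(I-S\cV(t))\Pi(t)\xi\in\cB_{1/4}$ is annihilated by $s-A$. By
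Lemma~\ref{lem:S} it equals $P$ times a constant $\omega(t)\xi$, which is
bounded in $\xi$ and holomorphic in $t$. Hence $\Pi=P_V\omega$.
\end{proof}

\section{Construction of a Convergent Differential Parametrization}

Since $K$ reduces the Gevrey radius, we use Newton's method with shrinking radii
as in \cite{Moser}. The idea of combining such a scheme with differential right
inverses of underdetermined equations goes back to Nash and Gromov, see
\cite[Section~2.3]{Gromov}.

\begin{proof}[Proof of Theorem~\ref{thm:param}]
Fix $1<\gamma<2$ and $R>0$. Starting from $x_0=P(\partial_t)y=\cJ(Py)$, we set
\[
e_n=\dot x_n-Ax_n-N(x_n)\,,\qquad v_n=K_ne_n\,,\qquad x_{n+1}=x_n-v_n\,,
\]
where $\cV_n$ and $K_n$ belong to $V_n=N'(x_n)$ and $\beta=0$. Then
$e_0=-N(x_0)$, and $LK=I$ yields
\[
e_{n+1}=-\big(N(x_n-v_n)-N(x_n)+N'(x_n)v_n\big)\,.
\]
Let $\varrho_0=Re^{-2}$, $\delta_n=(n+1)^{-2}$,
$\varrho_{n+1}=\varrho_ne^{-2\delta_n}$ and
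$\varepsilon_n=\|e_n\|_{\varrho_n}$. The radii decrease to some
$\varrho_\infty>0$. By \eqref{eq:loss}, \eqref{eq:JV} and $N'(0)=0$,
\[
\|x_0\|_{\varrho_0}+\|\cV_0\|_{\varrho_0}\le C\|y\|_R\,,\qquad
\varepsilon_0\le C\|y\|_R^2\,,
\]
where $x_n$ and $v_n$ are always measured in $D$.

Put $\Lambda_n=\exp(C(n+1)^{2\kappa})$ with $C$ large. Suppose that
$\|x_n\|_{\varrho_n}$, $\|\cV_n\|_{\varrho_n}$ and $\Lambda_n\varepsilon_n$ are
below a small fixed constant. Then the Neumann series in \eqref{eq:K} converges
in $\|\cdot\|_{\varrho_n}$. Applying \eqref{eq:JV} first to $v_n$ and then to
$V_{n+1}-V_n$, we obtain
\[
\|v_n\|_{\varrho_ne^{-\delta_n}}+\|\cV_{n+1}-\cV_n\|_{\varrho_{n+1}}
\le\Lambda_n\varepsilon_n\,,\qquad
\varepsilon_{n+1}\le\Lambda_n\varepsilon_n^2\,.
\]
The second inequality gives $\varepsilon_n\le(C_1\varepsilon_0)^{2^n}$ with
$\log C_1=\sum_j2^{-j-1}\log\Lambda_j<\infty$. For small $\varepsilon_0$, we
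have $\sum_n\Lambda_n(C_1\varepsilon_0)^{2^n}\le C\varepsilon_0$. Hence, if
$\|y\|_R$ is small, the three smallness conditions hold for all $n$ by
induction. The sequence $x_n$ converges in $\|\cdot\|_{\varrho_\infty}$,
uniformly in $y$, to a solution $x=x_0+O(\|y\|_R^2)$ of \eqref{eq:system}.

The same construction, with the same estimates, applies to formal Taylor series
$y\in J_R(\C)$. All iterates are holomorphic in $y$, and so is their limit. They
are real for real $y$, because $S$ commutes with
$F(s)\mapsto\overline{F(\bar s)}$. Let $\Phi(y)\in D$ be the constant term of
the limit. Since $j_t$ commutes with every step, $x(t)=\Phi(j_ty)$ for functions
$y$. Thus $\Phi$ is a convergent differential parametrization with linear part
$P(\partial_t)$.

As $A:D\to X$ is onto with kernel $\C P(0)$, the small equilibria form a curve
tangent to $P(0)$. The map $c\mapsto\Phi(c,0,0,\dots)$ takes values in this
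curve and has derivative $P(0)$ at $0$, so it covers a neighborhood of $0$ in
the curve.

Finally, the linear part of a parametrization of Gevrey order $\gamma>2$ has a
symbol $g(s)P(s)$, with $g$ entire, whose norm is at most
$C\exp(C|s|^{1/\gamma})$. Since $H(s)\ge|s|^{1/2}$, Lemma~\ref{lem:P} forces
$g\to0$ at infinity. Hence $g=0$, which is excluded.
\end{proof}

\begin{rem}
The proof uses only that $N$ is real, holomorphic near $0\in X$, and of second
order. It therefore also covers forces such as $w^2\partial_tw$ or
$\|\partial_zw\|_{L^2}^2\partial_z^2w$. We do not claim that every small
solution is of the form $\Phi[y]$, and we leave the case $\gamma=2$ open.
\end{rem}

\section{Invertible Differential Operators of Infinite Order}

For scalar differential operators of finite order, the orders add under
composition. We need a substitute for this fact. Aoki \cite{Aoki82},
\cite{Aoki83} gave sufficient conditions for the microlocal invertibility of
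operators of infinite order, using a calculus of exponential symbols. Our
symbols may have many zeros, and the main task is to find points at which both
factors behave like exponentials. For this we use the sliding paraboloids of the
Alexandrov-Bakelman-Pucci method, cf. \cite{CaffarelliCabre}, \cite{Savin}. This
section is independent of the beam and has its own notation.

\begin{thm}\label{thm:units}
If the composition of two scalar admissible operators is the identity, then both
are multiplications by functions.
\end{thm}

\begin{proof}
Let $a(t,s)$ and $b(t,s)$ be the symbols of the left and the right factor,
obtained by replacing $\partial_t^k$ by $s^k$. After a scaling of $t$, they are
holomorphic for $|t|<1$ and $s\in\C$. For some $0<\rho<1$,
\[
M(t,s):=\log\max(|a(t,s)|,|b(t,s)|)\le C\max(1,|s|)^\rho\,.
\]
Applying the composition to $e^{st}$ gives
$a(t,s+\partial_\tau)b(\tau,s)|_{\tau=t}=1$. Suppose that $a$ or $b$ depends on
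$s$. Then $M(t,\cdot)$ is unbounded above for some $|t|<1/2$.

\emph{Step 1: Rescaling.} Fix $\theta>0$ with $(1+\theta)\rho<1$. Start from a
point $(t_*,s_*)$ with $|t_*|<1/2$ and large $m=M(t_*,s_*)$, and let
$r=\max(1,|s_*|)$. If the inequality
\begin{equation}\label{eq:peak}
M(t,s)\le2m\max(1,|s|/r)^\rho\,,\qquad|t-t_*|\le m^{-\theta}\,,\ s\in\C\,,
\end{equation}
fails at some $(t,s)$, replace $(t_*,s_*,m,r)$ by
$(t,s,M(t,s),\max(r,|s|))$. Each replacement at least doubles both $m$ and
$m/r^\rho$. The total displacement of $t_*$ is therefore small, and the process
stops because $m\le Cr^\rho$. We obtain a sequence of data
$(t_*,s_*,m,r)$, indexed by $j$, that satisfy \eqref{eq:peak}, $|t_*|\le2/3$,
$|s_*|\le r$, and $m,r\to\infty$.

On $\Omega=\{|t|<1\}\times\C$, define
\[
a_j(t,s)=a(t_*+m^{-\theta}t,rs)\,,\qquad u_j=m^{-1}\log|a_j|\,,
\]
and define $b_j$ and $v_j$ from $b$ in the same way. With
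$\hbar=m^\theta/r$, we have $\hbar m\to0$ and
\begin{equation}\label{eq:one}
a_j(t,s+\hbar\partial_\tau)b_j(\tau,s)|_{\tau=t}=1\,,\qquad
u_j,v_j\le2\max(1,|s|)^\rho\,.
\end{equation}
Moreover, $\max(u_j,v_j)=1$ at some point of $\{0\}\times\{|s|\le1\}$.

Choose $s_0$ such that $a(\cdot,s_0)$ does not vanish identically. The maximum
of its modulus on a disc of radius $\varrho$ in $|t|\le3/4$ is at least
$c\varrho^{n_0}$, with fixed $c$ and $n_0$. Hence, for every closed disc
$\Delta$ in $|t|<1$,
\begin{equation}\label{eq:nondeg}
\liminf_{j\to\infty}\ \sup_{t\in\Delta}u_j(t,s_0/r)\ge0\,,
\end{equation}
and similarly for $v_j$. We now use the compactness theorem and Hartogs' lemma
\cite[Theorem~4.1.9]{Hormander}. A sequence of subharmonic functions on a domain
that is locally bounded above, and does not tend to $-\infty$ locally uniformly,
has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $u$.
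Along it, $\limsup\sup_Eu_j\le\sup_Eu$ for compact sets $E$. So we may assume
that $u_j\to u$ and $v_j\to v$ in $L^1_{\rm loc}(\Omega)$, with
plurisubharmonic $u$ and $v$.

\emph{Step 2: Contact sets.} Let $B\subset B'\subset\Omega$ be concentric closed
balls of different radii in $\C^2=\mathbb R^4$, and let $\eta>0$ be small. For
$x\in B$, maximize $u_j(\xi)-\Gamma|\xi-x|^2$ over $\xi\in B'$. By the $L^1$
bound, there is a point within $\eta/2$ of $x$ at which $u_j\ge-C_\eta$. Thus we
can fix $\Gamma$, independently of $j$, such that all maximizers satisfy
$|\xi-x|\le\eta$. Let $G_j$ be the compact set of all maximizers for all
$x\in B$. The functions $u_j$ are uniformly bounded on $G_j$. In particular,
$a_j\ne0$ there, so $u_j$ is harmonic near $G_j$. For $\xi\in G_j$ we have
$|\nabla u_j(\xi)|\le2\Gamma\eta$ and
\begin{equation}\label{eq:touch}
u_j(\zeta)\le\pi_\xi(\zeta):=u_j(\xi)+\nabla u_j(\xi)\cdot(\zeta-\xi)
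+\Gamma|\zeta-\xi|^2\,,\qquad\zeta\in B'\,.
\end{equation}
The map $\xi\mapsto\xi-\nabla u_j(\xi)/(2\Gamma)$ sends $G_j$ onto $B$. On
$G_j$, its Jacobian matrix is positive semidefinite with trace $4$, so its
determinant is at most $1$. The area formula gives $|G_j|\ge|B|$ for the
Lebesgue measures.

The gradient of $u_j$ is uniformly Lipschitz on $G_j$. To see this, let
$\xi,\xi'\in G_j$ have small distance $d$. The affine function
$\ell=\pi_\xi-\pi_{\xi'}$ satisfies $\ell(\xi')\ge0$, and
$u_j\le\pi_\xi-\max(\ell,0)$. By the sub-mean value inequality at $\xi$, the
mean of $\max(\ell,0)$ over the ball of radius $2d$ about $\xi$ is at most
$4\Gamma d^2$. This ball contains the ball of radius $d$ about $\xi'$, so the
mean is at least $c|\nabla\ell|d$. Hence $|\nabla\ell|\le C\Gamma d$, which
gives $|\nabla u_j(\xi)-\nabla u_j(\xi')|\le C\Gamma d$.

Let $G_j'$ be the corresponding set for $v_j$, and consider the maps
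\[
T_j(t,s)=\Big(t+\hbar\frac{\partial_sa_j}{a_j},\,s\Big)\ \text{ on }G_j\,,
\qquad
T_j'(t,s)=\Big(t,\,s+\hbar\frac{\partial_tb_j}{b_j}\Big)\ \text{ on }G_j'\,.
\]
They differ from the identity by $O(\hbar m)=o(1)$, both in the supremum norm
and in the Lipschitz seminorm. Their images thus have measure at least
$(1-o(1))|B|$ and lie within $2\eta$ of $B$. Consequently,
\begin{equation}\label{eq:Z}
Z_j=B\cap T_j(G_j)\cap T_j'(G_j')\quad\text{satisfies}\quad
|B\setminus Z_j|\le C_B\,\eta+o(1)\,,
\end{equation}
where $C_B$ does not depend on $\eta$.

\emph{Step 3: Evaluation of the composition.} Let $(t',s')\in Z_j$, with
preimages $\xi=(t,s')\in G_j$ and $\xi'=(t',s)\in G_j'$. Put $p=t'-t$ and
$q=s'-s$, so that $p,q=O(\hbar m)$. Define $F$ and $G$ by
\[
a_j(t,s'+\sigma)=a_j(\xi)\,e^{p\sigma/\hbar}F(\sigma)\,,\qquad
b_j(t'+\tau,s)=b_j(\xi')\,e^{q\tau/\hbar}G(\tau)\,.
\]
Then $F(0)=G(0)=1$. By the definition of $T_j$ and $T_j'$, the exponentials
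remove the linear terms in \eqref{eq:touch}. Together with the growth bound in
\eqref{eq:one}, this gives
\[
|F(\sigma)|\le e^{\Lambda\min(|\sigma|,|\sigma|^2)}\quad(\sigma\in\C)\,,\qquad
|G(\tau)|\le e^{\Lambda|\tau|^2}\quad(|\tau|\le c)\,,
\]
with $\Lambda=Cm$. Here $C$ and $c\le1$ are independent of $j$ and of the point
in $Z_j$. The identity in \eqref{eq:one} at $(t,s)$ becomes
\begin{equation}\label{eq:eval}
\begin{split}
1&=b_j(\xi')\Big[e^{q\tau/\hbar}\,a_j(t,s'+\hbar\partial_\tau)G(\tau)
\Big]_{\tau=-p}\\
&=a_j(\xi)\,b_j(\xi')\,e^{-pq/\hbar}\sum_{k\ge0}\hbar^kk!\,F_kG_k\,,
\end{split}
\end{equation}
where $F_k,G_k$ are the Taylor coefficients. We have used that
$e^{p\partial_\tau}$ is the translation by $p$. All series converge absolutely,
since $F(\hbar\,\cdot)$ has exponential type at most $|p|=o(1)$ and $G$ is
holomorphic for $|\tau|\le c$.

For $1\le k\le\Lambda c^2$, Cauchy's estimate with radius $\sqrt{k/\Lambda}$
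yields $|F_kG_k|\le(e^2\Lambda/k)^k$. For $k>\Lambda c^2$, the radii $k/\Lambda$
for $F$ and $c$ for $G$ yield $|F_kG_k|\le(e^2\Lambda/(ck))^k$. So the sum in
\eqref{eq:eval} is $1+O(\hbar m)$. Taking logarithms and dividing by $m$, we
find
\[
u_j\circ T_j^{-1}+v_j\circ(T_j')^{-1}=O(\hbar m)\quad
\text{uniformly on }Z_j\,.
\]

\emph{Step 4: Passage to the limit.} The maps $T_j$ and $T_j'$ distort the
measure by bounded factors and tend uniformly to the identity. Approximating $u$
and $v$ in $L^1(B')$ by continuous functions, we deduce that
$\int_{Z_j}|u+v|\to0$. Since $\eta$ in \eqref{eq:Z} and the ball $B$ are
arbitrary, $u+v=0$ almost everywhere. Both functions are plurisubharmonic, so
both are pluriharmonic. For fixed $t$, they are harmonic in $s\in\C$ and bounded
above by $2\max(1,|s|)^\rho$ with $\rho<1$. Hence they do not depend on $s$. Now
\eqref{eq:nondeg} and Hartogs' lemma give $u,v\ge0$, and thus $u=v=0$. By
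Hartogs' lemma again, this contradicts the fact that $\max(u_j,v_j)$ takes the
value $1$ on $\{0\}\times\{|s|\le1\}$.
\end{proof}

The restriction to symbols of exponential order less than one cannot be dropped,
as the translation $e^{\partial_t}$ shows.

\section{Obstructions to the Existence of Flat Outputs}

\subsection{The Underactuated Beam}

Theorem~\ref{thm:units} determines the linearization of a flat parametrization
up to a scalar factor. We show that for $f\ne0$ no choice of this factor is
compatible with the symmetry of higher derivatives.

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
The case $f=0$ is covered by Lemma~\ref{lem:h}. Suppose that
$f=f_q(z)w^q+O(w^{q+1})$ with $q\ge2$ and $f_q\not\equiv0$, and that $\Phi$ and
$\Psi$ as in Definition~\ref{def:flat} exist. Since the jet spaces are nested,
we may use the same $\gamma\in(1,2)$ and $R$ for both.

\emph{Step 1: The linearized parametrization.} Fix $\sigma\ge0$ and let
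\[
y_0(t)=\varepsilon_0+\varepsilon_1e^{\sigma t}\,,\qquad x_0=\Phi[y_0]\,,\qquad
V=N'(x_0)\,,
\]
with $\varepsilon=(\varepsilon_0,\varepsilon_1)$ small, depending on $\sigma$.
Then $x_0$ and $V$ are holomorphic and small on $|t|<1$. Let $\Phi'$ and $\Psi'$
be the linearizations of $\Phi[\cdot]$ at $y_0$ and of $\Psi[\cdot]$ at $x_0$.
Their coefficients are partial derivatives of $\Phi$ and $\Psi$, bounded by
$CR^kk!^{-\gamma}$, so both are admissible. Differentiating the identities of
Definition~\ref{def:flat} gives $L\Phi'=0$ and $\Psi'\Phi'=1$. By
Lemma~\ref{lem:factor},
\[
\Phi'=\cP\circ(\omega\Phi')\,,\qquad(\Psi'\cP)\circ(\omega\Phi')=1\,.
\]
By Theorem~\ref{thm:units}, $\omega\Phi'$ is the multiplication by a function
$g$. Therefore
\begin{equation}\label{eq:key}
\Phi'e^{\tau t}=\cP(ge^{\tau t})\,,\qquad\tau\ge0\,.
\end{equation}
By construction, $\omega(t)$ and the coefficients of $\Phi'$ are holomorphic
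functions of $\varepsilon_0$ and $\varepsilon_1e^{\sigma t}$, and so is $g$. For
$\varepsilon=0$, the function $g$ is a nonzero constant, which we normalize to
$1$ by scaling $y$. The linear part of $\Phi$ is then $P(\partial_t)$.

\emph{Step 2: A symmetry condition.} We compare the coefficients of
$\varepsilon_0^{q-2}\varepsilon_1$ in \eqref{eq:key} at $t=0$. With
$E_s=(s^k)_{k\ge0}$, the left-hand side yields
$\Phi^{(q)}(0)(E_0,\dots,E_0,E_\sigma,E_\tau)/(q-2)!$, which is symmetric in
$\sigma$ and $\tau$.

On the right-hand side, $V$ has no terms of degree less than $q-1$ in
$\varepsilon$. Its coefficient of $\varepsilon_0^{q-2}\varepsilon_1$ is the
operator
\[
(w,v)\mapsto e^{\sigma t}\big(0,\varphi\,p(\cdot,\sigma)w\big)\,,\qquad
\varphi(z)=q(q-1)(2z^2)^{q-2}f_q(z)\,.
\]
Hence the corresponding coefficient of $P_V$ is $e^{\sigma t}SF_\sigma$, where
\[
F_\sigma(s)=\big(0,\varphi\,p(\cdot,\sigma)\,p(\cdot,s-\sigma)\big)\,,\qquad
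F_\sigma\in\cB_0\,.
\]
The corresponding coefficient of $g$ has the form $g_*(\sigma)e^{\sigma t}$.
Since $\cJ(e^{st}F)=e^{st}F(s)$ for fixed $s$ and time-independent $F$, the
right-hand side yields
$g_*(\sigma)P(\sigma+\tau)+(SF_\sigma)(\sigma+\tau)$. The resolvent term in
\eqref{eq:S} is symmetric in $\sigma$ and $\tau$, because
$F_\sigma(\sigma+\tau)$ is. We conclude that
\begin{equation}\label{eq:symmetry}
g_*(\sigma)-\sum_{n\ne0}\frac{r_n(F_\sigma)}{\sigma+\tau-s_n}
=g_*(\tau)-\sum_{n\ne0}\frac{r_n(F_\tau)}{\sigma+\tau-s_n}\,,\qquad
\sigma,\tau\ge0\,.
\end{equation}
For fixed $\tau$, the numbers $r_n(F_\tau)$ are bounded, so the right-hand side
of \eqref{eq:symmetry} is bounded in $\sigma$. Subtracting the cases $\tau=0$
and $\tau=1$ eliminates $g_*(\sigma)$. It follows that
\begin{equation}\label{eq:Delta}
\Delta(\sigma)=\sum_{n\ne0}\frac{r_n(F_\sigma)}{(\sigma-s_n)(\sigma+1-s_n)}
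\quad\text{is bounded as }\sigma\to+\infty\,.
\end{equation}

\emph{Step 3: Asymptotics of $\Delta$.} By \eqref{eq:S} and \eqref{eq:h},
\[
r_n(F_\sigma)=\frac1{2s_n}\int_0^1\varphi\,h_{|n|}\,p(z,\sigma)\,
p(z,\sigma-s_n)\dd z\,.
\]
We put $\Theta(z,s)=p(z,s)/(s(s+1))$ and pair the indices $\pm n$. This gives
\[
\Delta(\sigma)=-\sum_{n\ge1}\int_0^1\varphi\,p(z,\sigma)\,h_n\Theta_n\dd z\,,
\qquad\Theta_n=\frac{\Theta(z,\sigma+s_n)-\Theta(z,\sigma-s_n)}{2s_n}\,.
\]
Let $\mu=\sqrt{\sigma/2}$ and $z=1-\zeta/\mu$. By Lemma~\ref{lem:P},
$|p(z,\sigma)|\le C\sigma^{-1}e^{2\mu-\zeta}$, and
$|\Theta|\le C|s|^{-3}e^{H(s)}$ for $\Re s\ge\sigma/2$. On the segment from
$\sigma-s_n$ to $\sigma+s_n$,
\[
H(s)\le\sqrt{4\mu^2+\lambda_n^2}
\le2\mu+\lambda_n-\tfrac12\min(2\mu,\lambda_n)\,.
\]
The quotient $\Theta_n$ is the mean of $\partial_s\Theta$ over this segment. On
discs of radius $\sqrt\sigma$ about its points, $H$ varies by $O(1)$. Cauchy's
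estimate therefore gives
$|h_n\Theta_n|\le C\lambda_n^2e^{-\lambda_n/2}\sigma^{-7/2}e^{2\mu}$ for
$\lambda_n\le2\mu$. For $\lambda_n>2\mu$, the bound on $\Theta$ itself gives
$|h_n\Theta_n|\le C\lambda_n^{-6}e^{\mu}$. In both cases,
\begin{equation}\label{eq:dom}
|h_n\Theta_n|\le C\lambda_n^{-6}\sigma^{-7/2}e^{2\mu}\,.
\end{equation}

Now fix $\zeta\ge0$ and insert $\lambda=(1+i)\sqrt{s/2}$ into \eqref{eq:pexp}.
The leading terms are
$\frac{i-1}4e^{\lambda-i\lambda z}+\frac{1+i}4e^{\lambda z-i\lambda}$, and
$\lambda^2=is$. Hence, as $\sigma\to\infty$,
\[
s\,e^{-\sqrt{2s}}\,p(1-\zeta/\mu,s)\ \longrightarrow\
\chi(\zeta)=\tfrac12e^{-\zeta}(\cos\zeta-\sin\zeta)\,,
\]
uniformly for $|s-\sigma|\le2\sqrt\sigma$. On this disc we thus have
$\Theta=\sigma^{-3}e^{\sqrt{2s}}(\chi(\zeta)+o(1))$. By Cauchy's estimate, the
$s$-derivative of the $o(1)$ term is $o(\sigma^{-1/2})$ for
$|s-\sigma|\le\sqrt\sigma$. So
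$\sigma^{7/2}e^{-2\mu}\Theta_n\to\chi(\zeta)/\sqrt2$ for every fixed $n$.

Since $\varphi$ is analytic and not identically zero, we have
$\varphi(z)=\varphi_0(1-z)^l+O((1-z)^{l+1})$ with $\varphi_0\ne0$ and $l\ge0$.
By \eqref{eq:dom}, dominated convergence applies in $n$ and $\zeta$, and
\[
\lim_{\sigma\to\infty}\mu^{l+1}\sigma^{9/2}e^{-4\mu}\Delta(\sigma)
=-\frac{\varphi_0\,h(1)}{\sqrt2}\int_0^\infty\zeta^l\chi(\zeta)^2\dd\zeta\,.
\]
By Lemma~\ref{lem:h}, this limit is not zero. Thus $\Delta$ is unbounded, which
contradicts \eqref{eq:Delta}.
\end{proof}

\subsection{Lumped-Parameter Systems with One Input}

Definition~\ref{def:flat} applies to a system $\dot x=F(x,u)$ with
$x\in\mathbb R^n$ and $u\in\mathbb R$, if $D$ is replaced by the space of pairs
$(x,u)$.

\begin{cor}
Let $F$ be real-analytic with $F(0,0)=0$, and let the linearization at the
origin be controllable. The single-input system $\dot x=F(x,u)$ has a flat
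output in the sense of Definition~\ref{def:flat} if and only if it is static
feedback linearizable near the origin.
\end{cor}

\begin{proof}
A static feedback linearizable system has a flat output of finite order.
Conversely, let $\Phi$ and $\Psi$ be given, and let $y_0$ be a small multiple of
a polynomial. The variational system along $\Phi[y_0]$ has a time-varying
controller form \cite{Silverman}. So there is a row vector $\omega(t)$ such that
all its solutions satisfy $(\delta x,\delta u)=\cP(\omega\,\delta x)$. Here the
operator $\cP$ has analytic coefficients and order at most $n-1$ in the state
components and $n$ in the input component. As in Step~1 above,
Theorem~\ref{thm:units} gives $\Phi'=\cP\circ g$ with a nonvanishing function
$g$. By analyticity and the density of finite jets in $J_R(\C)$, the state
components of $\Phi$ depend only on $y,\dots,y^{(n-1)}$, and the input component
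only on $y,\dots,y^{(n)}$. The linear part of $\Phi$ is a nonzero multiple of
the Brunovsk\'y parametrization. Hence $(y,\dots,y^{(n)})\mapsto(x,u)$ is a
local diffeomorphism, and it is the required feedback transformation.
\end{proof}

For example, the linearly controllable system $\dot x_1=x_2+x_3^2$,
$\dot x_2=x_3$, $\dot x_3=u$ has no flat output. So the conjecture recorded in
\cite{Ollivier} fails if flatness with infinitely many derivatives is understood
as in Definition~\ref{def:flat}.

\end{document}
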